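# Tracking Gaussian Stimuli with Poisson Spike Trains: Sharp Universal Bounds on the Error and the Optimal Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense population of Poisson neurons with Gaussian tuning can be decoded exactly, but the average error of the decoder obeys no closed equation. Optimal codes for dynamic stimuli have therefore been found by simulation or by approximation. We bound the exact equilibrium error from both sides by explicit functions of the power spectrum, for every stationary Gaussian stimulus with a spectral density. We show that the bounds cannot be improved over this class. A single scalar equation then determines the error of the best Gaussian code up to the sharp factor $2.590\ldots$ An optimal tuning width always exists and is comparable to the root mean squared error. Finally, no unimodal tuning functions, even heterogeneous ones that adapt to past spikes, improve on one explicit Gaussian code by more than a factor of $10.3$.

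## 1. Introduction

A sensory population that tracks a changing stimulus faces a tradeoff. Narrow tuning functions give precise but rare spikes, and broad ones give frequent but imprecise spikes. For static stimuli this tradeoff has been analysed through the minimal mean squared error (MMSE) [2, 3, 4]. For dynamic stimuli, dense Gaussian tuning gives a Gaussian posterior [5], whose variance depends on the whole random history of spike times.

Susemihl, Meir and Opper [1] studied this problem for the Matérn processes
$$(\mathrm d/\mathrm dt+\gamma)^P x=\eta\,\mathrm dW/\mathrm dt. \tag{1}$$
They derived an exact evolution equation for the MMSE, which does not close. For $P=1$ they found the equilibrium density of the posterior variance near its largest value, and showed that it diverges when the population rate is below $2\gamma$. They observed numerically that a mean-field closure is accurate and that a finite optimal tuning width exists. Later work on dynamic encoding has also used approximations [6, 7]. In control theory the mean-field equation is known to give an upper bound for finite-dimensional linear systems [8, 9]. To show that a code is nearly optimal, however, one needs a matching lower bound at all tuning widths.

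We prove such a bound, with no Markov or smoothness assumption and at every firing rate. Suppose a population with rate $\lambda$ and width $\alpha$ has equilibrium MMSE $\epsilon$. Let $U$ be the signal-to-noise ratio at which observation in white noise gives the same error. Then
$$\frac{\lambda}{\alpha^2+\epsilon}\;\le\;U\;\le\;\frac{\lambda}{\epsilon}\log\Big(1+\frac{\epsilon}{\alpha^2}\Big),$$
and every value in this interval is approached by suitable stimuli. The right inequality is the main new ingredient. We obtain it by replacing the spikes with a white-noise observation gradually, from the past to the future. It determines the optimal error and the optimal width up to constants that do not depend on the stimulus.

### 1.1. Structure of the Paper

Section 2 sets up the model, proves the bounds and their sharpness (Theorem 1), and extends the rate threshold of [1] to every order $P$. Section 3 treats optimal Gaussian codes (Theorem 2) and general unimodal codes (Theorem 3), derives scaling laws and compares the results with earlier work. Section 4 discusses their scope. Two routine facts are proved in the appendices.

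## 2. Reconstructing a Stationary Gaussian Stimulus from Spikes

A *stimulus* is a real, centred, stationary Gaussian process $x(t)$ with covariance
$$K(t)=\int S(\omega)e^{i\omega t}\frac{\mathrm d\omega}{2\pi},\qquad 0<\sigma^2=K(0)<\infty .$$
The process (1) has $S=\eta^2/(\gamma^2+\omega^2)^P$. Angled brackets denote averages.

We use the dense population of [1] in its continuum form and allow a mixture of widths. Preferred stimuli $\theta$ cover $\mathbb R$ with density $\rho$, the peak rate is $\phi$, and the widths have a probability law $\nu$ on $(0,\infty)$ with finite mean. Given $x$, the spikes $(t_i,\theta_i,\alpha_i)$ form a Poisson process on $t\ge0$ with intensity
$$\rho\phi\,e^{-(x(t)-\theta)^2/2\alpha^2}\,\mathrm dt\,\mathrm d\theta\,\nu(\mathrm d\alpha).$$
We call this a *Gaussian population*, and put
$$c=\sqrt{2\pi}\,\rho\phi,\qquad \Lambda(\mathrm d\alpha)=c\alpha\,\nu(\mathrm d\alpha),\qquad\lambda=\Lambda((0,\infty)).$$
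Integrating over $\theta$ shows that the pairs $(t_i,\alpha_i)$ are Poisson with intensity $\mathrm dt\,\Lambda(\mathrm d\alpha)$ and independent of $x$. Each $\theta_i$ equals $x(t_i)$ plus independent Gaussian noise of variance $\alpha_i^2$. The case of a single width, with $\lambda=c\alpha$, is the model of [1].

Let $\mathcal H$ be the real Hilbert space of functions $h\in L^2(S\,\mathrm d\omega/2\pi)$ with $h(-\omega)=\overline{h(\omega)}$. Put $k_t(\omega)=e^{i\omega t}$ and $\Pi_t=k_t\otimes k_t$, so that $(k_t,k_r)=K(t-r)$. By Gaussian conditioning, the posterior variance of $x(t)$ is
$$s_t=(k_t,C_tk_t),\qquad C_t=\Big(1+\sum_{t_i<t}\alpha_i^{-2}\Pi_{t_i}\Big)^{-1}.$$
By stationarity, $s_t$ has the law of the variance of $x(0)$ given spikes in $[-t,0)$. Hence $\epsilon(t)=\langle s_t\rangle$ decreases to a limit $\epsilon$, the *equilibrium MMSE*. Since $K$ is continuous, a recent spike reduces the variance, so $\epsilon<\sigma^2$.

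The population will enter through
$$\psi(s)=\int\log(1+s/\alpha^2)\,\Lambda(\mathrm d\alpha).$$
This function is continuous, strictly increasing and strictly concave. It satisfies
$$0\le\psi(s)\le\kappa c\sqrt s,\qquad \kappa=\max_{a>0}\,a\log(1+a^{-2})=0.8047\ldots \tag{2}$$

The stimulus will enter through
$$J(u)=\int\log(1+uS(\omega))\frac{\mathrm d\omega}{2\pi},\qquad G(u)=\frac{J(u)}u .$$
To interpret $G$, suppose we observe $\mathrm dY=\sqrt u\,x\,\mathrm dt+\mathrm dW'$ on $[0,t]$, with $W'$ an independent Wiener process. The filtering error is
$$g_t(u)=\Big(k_t,\big(1+u\textstyle\int_0^t\Pi_r\,\mathrm dr\big)^{-1}k_t\Big),\qquad\text{and}\qquad g_t(u)\downarrow G(u)\quad(t\to\infty). \tag{3}$$
This is the Yovits–Jackson formula [10]; see Appendix A.

The function $G$ decreases continuously and strictly from $\sigma^2$ to $0$. Let $U$ be its inverse. Then
$$R(s)=sU(s)=J(U(s))$$
decreases continuously and strictly from $\infty$ to $0$ on $(0,\sigma^2)$.

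**Theorem 1.**

*(a) For every stimulus and every Gaussian population, $\epsilon>0$ and*
$$\psi'(\epsilon)\le U(\epsilon)\le\frac{\psi(\epsilon)}{\epsilon}. \tag{4}$$

*(b) Fix a Gaussian population whose widths are bounded away from zero. For every $\epsilon_0>0$ and every $u\in[\psi'(\epsilon_0),\psi(\epsilon_0)/\epsilon_0]$, there is a sequence of stimuli with $\epsilon\to\epsilon_0$ and $U(\epsilon)\to u$.*

Both $\psi(s)$ and $s\psi'(s)$ increase. So (4) says that $\epsilon_-\le\epsilon\le\epsilon_+$, where $\epsilon_\pm$ are the unique roots of
$$R(\epsilon_-)=\psi(\epsilon_-),\qquad R(\epsilon_+)=\epsilon_+\psi'(\epsilon_+).$$
For a single width, $\epsilon_+=G(\lambda/(\alpha^2+\epsilon_+))$. This is the mean-field value of [1], whose mean-field equation is the Kalman–Bucy Riccati equation at that signal-to-noise ratio. The chain $\epsilon_+\psi'(\epsilon_+)=R(\epsilon_+)\le R(\epsilon)\le\psi(\epsilon)$ then bounds the error of the mean-field approximation, whatever the spectrum:
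$$\alpha^2\Big[\exp\Big(\frac{\epsilon_+}{\alpha^2+\epsilon_+}\Big)-1\Big]\le\epsilon\le\epsilon_+ .$$

The proofs use two facts about a Poisson process $N$ of intensity $\mu$ [11, Theorems 4.1 and 18.7]. They are the Mecke formula, for $Z\ge0$, and the Poincaré inequality, for square-integrable $Z$:
$$\Big\langle\sum_{p\in N}Z(p,N\setminus p)\Big\rangle=\int\langle Z(p,N)\rangle\,\mu(\mathrm dp),$$
$$\operatorname{Var}Z(N)\le\int\big\langle(Z(N\cup p)-Z(N))^2\big\rangle\,\mu(\mathrm dp).$$

### 2.1. The Lower Bound on the Error

Like $\epsilon(t)$, the average $\langle\psi(s_t)\rangle$ decreases in $t$. Its limit $\mathcal I$ is twice the information rate of the spike train. By Jensen's inequality,
$$\mathcal I\le\psi(\epsilon). \tag{5}$$
We need a lower bound on $\mathcal I$.

Fix $u,T>0$. For $0\le t\le T$, consider an observer who has the white-noise observation before $t$ and the spikes after $t$. Put
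$$M_t=1+u\int_0^t\Pi_r\,\mathrm dr+\sum_{t<t_i\le T}\alpha_i^{-2}\Pi_{t_i},\qquad \tilde s_t=(k_t,M_t^{-1}k_t).$$
Dropping the spikes from $M_t$ gives the deterministic bound
$$0\le\tilde s_t\le g_t(u). \tag{6}$$

**Lemma 1.** *With $\Phi_u(s)=us-\psi(s)$,*
$$J(u)-\mathcal I=\lim_{T\to\infty}\frac1T\int_0^T\langle\Phi_u(\tilde s_t)\rangle\,\mathrm dt. \tag{7}$$

*Proof.* The operator $M_t-1$ is of trace class. Between spikes, $\log\det M_t$ has derivative $u\tilde s_t$. At $t=t_i$ a rank-one term is removed, and $\log\det M_t$ drops by $\log(1+\tilde s_{t_i}/\alpha_i^2)$. The variable $\tilde s_{t_i}$ involves only spikes later than $t_i$. The Mecke formula therefore gives
$$\log\det M_T-\langle\log\det M_0\rangle=\int_0^T\langle\Phi_u(\tilde s_t)\rangle\,\mathrm dt .$$
All terms are integrable because $\tilde s_t\le\sigma^2$.

The same differentiation without spikes gives $\log\det M_T=u\int_0^Tg_t(u)\,\mathrm dt$. Adding the spikes in temporal order gives $\log\det M_0=\sum_{t_i\le T}\log(1+s_{t_i}/\alpha_i^2)$, whose mean is $\int_0^T\langle\psi(s_t)\rangle\,\mathrm dt$. Divide by $T$ and use (3). ∎

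The function $\Phi_u$ is convex and vanishes at zero. By (6), $\Phi_u(\tilde s_t)\le\max\{0,\Phi_u(g_t(u))\}$. Lemma 1 and (3) give
$$J(u)-\mathcal I\le\max\{0,\;J(u)-\psi(G(u))\}.$$
Together with (5), this yields
$$\psi(\epsilon)\ge\mathcal I\ge\min\{J(u),\,\psi(G(u))\}\qquad\text{for all }u>0. \tag{8}$$
In particular $\epsilon>0$. If $u<U(\epsilon)$, then $\psi(G(u))>\psi(\epsilon)$, so (8) forces $J(u)\le\psi(\epsilon)$. Letting $u\uparrow U(\epsilon)$ gives $\epsilon U(\epsilon)\le\psi(\epsilon)$, which is the right inequality in (4).

### 2.2. The Mean-Field Upper Bound

Here we adapt the concavity argument of [8] to $\mathcal H$. Let $\bar C_t=\langle C_t\rangle$. The event that no spike occurs shows that $\bar C_t\succeq e^{-\lambda t}$, so $\bar C_t$ is invertible. The Sherman–Morrison and Mecke formulas give
$$\bar C_t=1-\int_0^t\!\!\int\Big\langle\frac{C_r\Pi_rC_r}{\alpha^2+s_r}\Big\rangle\Lambda(\mathrm d\alpha)\,\mathrm dr .$$
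The operator inside the average has Hilbert–Schmidt norm at most one, because $C_r^2\preceq C_r$. For $h\in\mathcal H$, the Cauchy–Schwarz inequality gives
$$\Big\langle\frac{(h,C_tk_t)^2}{\alpha^2+s_t}\Big\rangle\ge\frac{(h,\bar C_tk_t)^2}{\alpha^2+\epsilon(t)} .$$
Hence, for almost every $t$,
$$\frac{\mathrm d\bar C_t}{\mathrm dt}\preceq-\psi'(\epsilon(t))\,\bar C_t\Pi_t\bar C_t,\qquad\text{that is,}\qquad\frac{\mathrm d\bar C_t^{-1}}{\mathrm dt}\succeq\psi'(\epsilon(t))\,\Pi_t .$$
Fix $t_0$ and put $u_0=\psi'(\epsilon(t_0))$. Since $\psi'(\epsilon(t))$ is nondecreasing, $\bar C_T^{-1}\succeq1+u_0\int_{t_0}^T\Pi_t\,\mathrm dt$. By stationarity, $\epsilon(T)\le g_{T-t_0}(u_0)$. Letting $T\to\infty$ and then $t_0\to\infty$ gives $\epsilon\le G(\psi'(\epsilon))$. This completes the proof of Theorem 1(a). ∎

### 2.3. Filtering Stimuli with Scattered Spectra

We prove Theorem 1(b) with stimuli whose posterior variance hardly fluctuates. Take $0\le w<\epsilon_0$ and put
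$$\Delta=\psi(\epsilon_0)-\psi(w),\qquad u=\frac{\Delta}{\epsilon_0-w}.$$
These values of $u$ fill $(\psi'(\epsilon_0),\psi(\epsilon_0)/\epsilon_0]$. The remaining endpoint follows by a diagonal argument. The assumption on the widths makes $\psi'(0)$ and $\int\alpha^{-4}\Lambda(\mathrm d\alpha)$ finite.

For $L>1$ put $m=\Delta/\log L$. For an integer $n\ge\pi m$ define
$$A=\bigcup_{j=n+1}^{2n}\Big[3^j,\,3^j+\frac{\pi m}n\Big],\qquad B=[-\pi n,\pi n],\qquad S=L\,1_{A\cup(-A)}+\frac wn1_B .$$
Then $\sigma^2=mL+w$ does not depend on $n$. For each $z>0$,
$$J(z)=m\log(1+zL)+n\log(1+zw/n)\longrightarrow\Delta+zw\qquad(L,n\to\infty). \tag{9}$$
The constants in the $O$-terms below may depend on $L$, but not on $n$ or $T$. We let $L\to\infty$, with $n=n(L)\to\infty$ so fast that these terms vanish.

*The variance concentrates.* Put $h=C_Tk_T$ and $f(t)=(k_t,h)$, and note that $\|h\|\le\sigma$. Adding a spike $(t,\alpha)$ changes $s_T$ by at most $f(t)^2/\alpha^2$. The Poincaré inequality gives
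$$\operatorname{Var}s_T\le\langle\|f\|_4^4\rangle\int\alpha^{-4}\Lambda(\mathrm d\alpha),$$
where $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$.

Write $f=f_B+2\operatorname{Re}f_A$, where $f_E(t)=\int_Ee^{-i\omega t}hS\,\mathrm d\omega/2\pi$. By Cauchy–Schwarz and Plancherel,
$$\|f_B\|_\infty^2\le w\sigma^2,\qquad\|f_B\|_2^2\le w\sigma^2/n,\qquad\|f_A\|_2^2\le L\sigma^2 .$$
So $\|f_B\|_4^4=O(1/n)$.

For $f_A$ we use the classical fourth-moment argument for lacunary series [12]. The sums $3^j+3^l$ of different unordered pairs are more than $2$ apart, and the intervals of $A$ have length at most $1$. Each $\omega$ thus lies in the sum of at most two ordered pairs of intervals, and $|A\cap(\omega-A)|\le2\pi m/n$. The Fourier transform of $f_A^2$ is a convolution over this set. Applying Cauchy–Schwarz to it, and then Plancherel, gives $\|f_A\|_4^4\le(m/n)\|f_A\|_2^4$.

Hence $\operatorname{Var}s_T=O(1/n)$. Since $\psi$ is Lipschitz,
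$$\psi(\epsilon)=\mathcal I+O(n^{-1/2}). \tag{10}$$

*Upper bound on $\mathcal I$.* For $z=\psi'(w)$, the function $\Phi_z$ is smallest at $w$. By (7) and (9),
$$\mathcal I\le J(z)-zw+\psi(w)\longrightarrow\psi(\epsilon_0).$$

*Lower bound on $\mathcal I$.* We use (7) at the value $u$. Let $K_B$ be the covariance with spectrum $(w/n)1_B$, so that $K_B(0)=w$ and $\|K_B\|_2^2=w^2/n$. Every $h\in\mathcal H$ satisfies $\tilde s_t\ge2(k_t,h)-(h,M_th)$. The choice $h=k_t1_B$ gives
$$\tilde s_t\ge w-u\|K_B\|_2^2-\sum_i\alpha_i^{-2}K_B(t-t_i)^2 .$$
Therefore $\langle(w-\tilde s_t)_+\rangle\le(u+\psi'(0))w^2/n$. As $\Phi_u$ is Lipschitz, replacing $\tilde s_t$ by $\max\{\tilde s_t,w\}$ changes the average in (7) by $O(1/n)$. Convexity and (6) then give
$$J(u)-\mathcal I\le\max\{\Phi_u(w),\Phi_u(G(u))\}+O(1/n).$$
By (9), $G(u)\to\epsilon_0$ and $J(u)\to u\epsilon_0$. Also $\Phi_u(w)=\Phi_u(\epsilon_0)$ by the choice of $u$. So $\liminf\mathcal I\ge\psi(\epsilon_0)$.

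The two bounds and (10) show that $\epsilon\to\epsilon_0$. The decreasing functions $G(z)$ converge pointwise to $w+\Delta/z$, which is strictly decreasing and equals $\epsilon_0$ at $z=u$. Hence $U(\epsilon)\to u$. ∎

### 2.4. Filtering Matérn Processes

For $P=1$, it is shown in [1] that the equilibrium density of the posterior variance is proportional to $(\sigma^2-s)^{\lambda/2\gamma-1}$ near $\sigma^2$. For $P\ge2$ that paper gives a low-rate approximation. The following holds at all orders and all rates.

**Proposition 1.** *Consider the stimulus (1) and a single width. The posterior variance $s$ given the infinite past has a density $p$ near $\sigma^2$. For a constant $0<C<\infty$,*
$$p(\sigma^2-\delta)\sim C\,\delta^{\lambda/2\gamma-1}\,[\log(1/\delta)]^{-(P-1)\lambda/\gamma}\qquad(\delta\downarrow0).$$

The density therefore diverges at $\sigma^2$ exactly when $\lambda<2\gamma$. At the threshold it tends to zero if $P\ge2$.

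*Proof.* The vector $\mathbf X=(x,\dots,x^{(P-1)})$ is Markov with drift $-\Gamma\mathbf X$, where $(\Gamma-\gamma)^P=0$. Let $\tau$ be the time since the last spike. It is exponential with rate $\lambda$.

Let $\Xi$ be the covariance, given the spike times, of the posterior mean of $\mathbf X$ just after that spike. It is bounded by the prior covariance. It depends only on the earlier interspike intervals, so it is independent of $\tau$. The Markov property gives $\sigma^2-s=d(\tau)$, where
$$d(r)=\big(e^{-r\Gamma}\,\Xi\,e^{-r\Gamma^\top}\big)_{11}=e^{-2\gamma r}Q(r).$$
Here $Q$ is a polynomial of degree at most $2P-2$, with coefficients bounded uniformly in $\Xi$.

Using only the last spike shows that $d(r)\ge K(r)^2/(\sigma^2+\alpha^2)$ for all $r\ge0$. Moreover,
$$e^{\gamma r}K(r)=\frac{\eta^2}{(P-1)!^2}\int_0^\infty t^{P-1}(t+r)^{P-1}e^{-2\gamma t}\,\mathrm dt$$
is a polynomial of degree $P-1$ with positive coefficients. So the coefficient $q$ of $r^{2P-2}$ in $Q$ lies between two positive constants, and $d$ is uniformly positive on bounded intervals.

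It follows that for small $\delta$ the equation $d(r)=\delta$ has exactly one root $r_\delta$. Uniformly in $\Xi$,
$$r_\delta\sim\frac{\log(1/\delta)}{2\gamma},\qquad d'(r_\delta)\sim-2\gamma\delta,\qquad e^{-\lambda r_\delta}\sim\Big(\frac{\delta}{q\,r_\delta^{2P-2}}\Big)^{\lambda/2\gamma}.$$
Given $\Xi$, the density of $d(\tau)$ at $\delta$ is $\lambda e^{-\lambda r_\delta}/|d'(r_\delta)|$. Averaging over $\Xi$ proves the claim. ∎

## 3. Optimal Population Codes

As in [1], we fix the density of neurons and their peak rate, and hence $c$, and optimize the tuning. Let $D=D(c)$ be the unique root of $R(D)=c\sqrt D/2$. Equivalently, $D$ is the positive solution of
$$\int\log\Big(1+\frac{c\,S(\omega)}{2\sqrt D}\Big)\frac{\mathrm d\omega}{2\pi}=\frac{c\sqrt D}2. \tag{11}$$

**Theorem 2.** *For every stimulus and every $c>0$:*

*(a) The single width $\alpha=\sqrt{D(c)}$ achieves $\epsilon\le D(c)$.*

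*(b) Every Gaussian population, with any mixture of widths, has*
$$\epsilon\ge D(2\kappa c)\ge\frac{D(c)}{4\kappa^2},\qquad 2\kappa=1.609\ldots,\quad4\kappa^2=2.590\ldots$$

*(c) Among single widths the minimal error $\epsilon^*$ is attained, and every minimizer satisfies*
$$\tfrac19\sqrt{\epsilon^*}<\alpha^*<\tfrac74\sqrt{\epsilon^*}.$$

*Moreover, over all stimuli and all $c$, the infimum of $\epsilon^*/D(c)$ is exactly $1/(4\kappa^2)$ and the supremum is exactly $1$.*

*Proof.* (a) If $\alpha^2=D$, then $D\psi'(D)=c\sqrt D/2=R(D)$. So $\epsilon_+=D$.

(b) By (4) and (2), $R(\epsilon)\le\kappa c\sqrt\epsilon$. Since $R(s)/\sqrt s$ decreases, $\epsilon\ge D(2\kappa c)$. Next, $D(c)$ decreases in $c$, so $c\sqrt{D(c)}=2R(D(c))$ increases in $c$. This gives the second inequality.

(c) The error is continuous in $\alpha$ (Appendix B) and smaller than $\sigma^2$. By (4), $R(\epsilon)\le c\alpha\log(1+\sigma^2/\alpha^2)$. Hence $\epsilon\to\sigma^2$ as $\alpha\to0$ or $\alpha\to\infty$, and the minimum is attained.

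Put $a=\alpha^*/\sqrt{\epsilon^*}$. From $\epsilon^*\le D$ and (4),
$$\frac12\le\frac{R(\epsilon^*)}{c\sqrt{\epsilon^*}}\le a\log(1+a^{-2}).$$
The derivative of the right side is $\log(1+y)-2y/(1+y)$ with $y=a^{-2}$. As a function of $y$, this starts at zero, decreases up to $y=1$ and then increases to infinity. So $a\log(1+a^{-2})$ is unimodal. Its values at $a=1/9,\ 1,\ 7/4$ are $0.489\ldots,\ 0.693\ldots,\ 0.494\ldots$, which proves (c).

It remains to prove sharpness. As $c\to0$, both $D(c)$ and $D(2\kappa c)$ tend to $\sigma^2$, so the supremum is $1$. For the infimum, let $a_0$ be the maximizer in (2). Use the stimuli of section 2.3 with $\alpha=1$, $w=0$ and $\epsilon_0=a_0^{-2}$. Then $\Delta=\kappa c\sqrt{\epsilon_0}$ and $\epsilon^*\le\epsilon\to\epsilon_0$. By (9), $R(s)\to\Delta$ for every $s>0$. Hence $D(c)\to(2\Delta/c)^2=4\kappa^2\epsilon_0$. ∎

### 3.1. Unimodal and Adaptive Tuning Functions

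We now allow codes whose posterior need not be Gaussian. Neurons have types $z$ in a standard Borel space, with probability law $\nu$. Given the stimulus and the past spikes, a spike with mark $(\theta,z)$ has intensity
$$\rho\phi\,f_{t,z}(x(t)-\theta)\,\mathrm dt\,\mathrm d\theta\,\nu(\mathrm dz).$$
The profiles $f_{t,z}:\mathbb R\to[0,1]$ are jointly measurable and unimodal, meaning that their superlevel sets are intervals. They may depend predictably on the past spikes of the whole population. We assume that the total firing rate is bounded by some constant, which may be arbitrarily large.

Let $s_t$ again be the posterior variance of $x(t)$, and put
$$\bar\epsilon_T=\frac1T\int_0^T\langle s_t\rangle\,\mathrm dt,\qquad\epsilon=\liminf_{T\to\infty}\bar\epsilon_T .$$
For Gaussian populations this agrees with the earlier definition.

**Theorem 3.** *Let $\beta=\sqrt{2\pi/3}$. For every stimulus and every such code,*
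$$\epsilon\ge\frac{D(c)}{\big(\beta+\sqrt{1+\beta^2}\big)^2}>\frac{D(c)}{10.3}.$$

*Proof.* We first bound the information in the spike train $N$ on $[0,T]$. Let $\mathrm E_t$ denote expectation given the spikes before $t$, and put $\operatorname{Ent}_tZ=\mathrm E_t[Z\log(Z/\mathrm E_tZ)]$. The standard formula for the information in a point process (see [13], and [14, ch. VIII] for the marked likelihood) reads
$$I(x;N)=\rho\phi\int_0^T\Big\langle\iint\operatorname{Ent}_t f_{t,z}(x(t)-\theta)\,\mathrm d\theta\,\nu(\mathrm dz)\Big\rangle\mathrm dt. \tag{12}$$

We claim that every integrable unimodal $f$ with values in $[0,1]$ satisfies
$$\int\operatorname{Ent}_tf(x(t)-\theta)\,\mathrm d\theta\le\frac\pi{\sqrt3}\sqrt{s_t}. \tag{13}$$
The functional $\operatorname{Ent}_t$ is convex, and $f=\int_0^11_{\{f>y\}}\,\mathrm dy$. So it suffices to treat the indicator of an interval with endpoints $a\le b$.

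Let $F$ be the posterior distribution function of $x(t)$, and let $\chi(q)=-(1-q)\log(1-q)$. This function is concave with $\chi(0)=0$, and hence subadditive. For almost every $\theta$, the integrand in (13) is
$$\chi\big(F(\theta+a)+1-F(\theta+b)\big)\le\chi(F(\theta+a))+\chi(1-F(\theta+b)).$$
Its integral is thus at most $\int H(F(\theta))\,\mathrm d\theta$, where $H(q)=\chi(q)+\chi(1-q)$ is the binary entropy.

At fixed variance the last integral is largest for the logistic law [15], by the following argument. Let $V$ be uniform on $(0,1)$, and put $X=F^{-1}(V)$ and $\ell=\log(V/(1-V))$. Then $\ell$ has mean zero and variance $\pi^2/3$, and
$$H(F(\theta))=\mathrm E\big[\ell\,(1_{X>\theta}-1_{\theta<0})\big].$$
Integration over $\theta$ gives $\mathrm E[\ell X]\le\pi\sqrt{s_t/3}$, which proves (13).

By (12), (13) and Jensen's inequality,
$$2I(x;N)\le\beta c\,T\sqrt{\bar\epsilon_T}. \tag{14}$$

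Now let $Y$ be the white-noise observation in (3), with noise independent of $(x,N)$. Duncan's theorem [16] applies to any input of finite mean energy that is independent of the noise. It states that $2I(x;Y)$ equals $u$ times the time integral of the causal MMSE. Applying it unconditionally, and then conditionally on $N$, gives
$$2I(x;Y)=u\int_0^Tg_t(u)\,\mathrm dt,\qquad 2I(x;Y\mid N)\le uT\bar\epsilon_T .$$
Since $I(x;Y)\le I(x;N)+I(x;Y\mid N)$, equations (3) and (14) imply
$$J(u)\le\beta c\sqrt\epsilon+u\epsilon .$$
Take $u=c/(2\sqrt D)$, for which $J(u)=uD$ by (11). With $y=\sqrt{\epsilon/D}$ we get $1\le2\beta y+y^2$. Hence $y\ge(\beta+\sqrt{1+\beta^2})^{-1}$. ∎

### 3.2. Ecological Analysis

By Theorem 2, $\epsilon^*$ and $(\alpha^*)^2$ both equal $D(c)$ up to universal factors. The dependence of $D$ on the environment can be read from its definition.

- It decreases with the peak rate $\phi$.
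- It increases when the spectrum is scaled up, because $R$ increases.
- It increases with the speed of the stimulus. Replacing $x(t)$ by $x(\gamma t)$ multiplies $R$ by $\gamma$, and so replaces $D(c)$ by $D(c/\gamma)$.

These are the three trends found numerically for the optimal width in [1]. They hold exactly for the width $\sqrt D$, and up to universal factors for $\alpha^*$.

For the Ornstein–Uhlenbeck process, $J(u)=\sqrt{\gamma^2+u\eta^2}-\gamma$, and (11) becomes
$$\tfrac c2D^{3/2}+2\gamma D=\eta^2 .$$
For general $P$, rescaling $\omega$ gives $J(u)\sim(u\eta^2)^{1/2P}/\sin(\pi/2P)$ as $u\to\infty$. Hence
$$D(c)\sim\left[\frac{\eta^2\,(2/c)^{2P-1}}{\sin^{2P}(\pi/2P)}\right]^{2/(2P+1)}\qquad(c\to\infty).$$
The optimal width is therefore of order $\phi^{-(2P-1)/(2P+1)}$, and the optimal error is of the order of its square.

The kernel $K(t)=\sigma^2e^{-\gamma^2t^2/2}$ has no finite Markov embedding. For it, $J(u)\sim\frac{2\sqrt2\,\gamma}{3\pi}(\log u)^{3/2}$. Since $uJ(u)=c^2/4$ at $u=c/(2\sqrt D)$, we obtain
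$$\sqrt{D(c)}\sim\frac{16\gamma}{3\pi}\,\frac{(\log c)^{3/2}}c .$$
By Theorem 3, no unimodal code of section 3.1 improves any of these orders of error.

### 3.3. Comparison to Earlier Work

The upper bound $\epsilon\le\epsilon_+$ extends a known principle. For finite-dimensional systems it goes back to Sinopoli et al. [8]. Poisson sampling is treated in [9, 17], and randomized sensing in [18]. Related closures for general kernels appear as approximations in [6, 19]. The law of the variance for scalar systems with Poisson sampling was studied in [20].

Two lower bounds are standard.

- Jensen's inequality gives $\epsilon\ge G(\lambda/\alpha^2)$. This is the analogue of the Opper–Vivarelli bound [21] and of the Bayesian Cramér–Rao bound. With $\lambda=c\alpha$ it tends to zero as $\alpha\to0$, so it gives no bound on the optimal error. Inequality (4) is strictly stronger at all parameter values.
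- The bound of [8] lets each observation reveal the whole state. It ignores the noise in the spikes, and its analogue is vacuous for a stimulus that is determined by its past, such as the last example above.

For static stimuli, Harel and Meir [4] place the effective signal-to-noise ratio between $\lambda/(\alpha^2+\sigma^2)$ and $\lambda/\alpha^2$. Yaeli and Meir [3] found that, at the onset of encoding, the best width is the prior standard deviation. Theorem 2(c) is an equilibrium counterpart of that rule.

Lemma 1 is in the spirit of Lindeberg's replacement method and of interpolation for disordered systems [22]. Bounding the logarithm by a chord is familiar from Gaussian process bandits [23], where the chord ends at the prior variance. The ordering in time is what lets it end at the filtering error $G(u)$ here. To our knowledge, the right inequality in (4), its sharpness, and Theorems 2 and 3 are new.

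## 4. Discussion

One scalar equation in the power spectrum fixes the accuracy of a dense unimodal population, up to a universal factor, for every stationary Gaussian stimulus with a spectral density. A fixed Gaussian tuning function whose width is matched to the error achieves that accuracy. Heterogeneous widths, other unimodal shapes and adaptation can each gain only a constant factor.

Theorems 1 and 2 are sharp over the class of all stimuli, so tighter estimates may hold for a particular spectrum. We do not claim that the constants in Theorem 2(c) or Theorem 3 are best possible, and we have not shown that the optimal width is unique. The results concern scalar stimuli and uniformly spread preferred stimuli. They do not cover populations that concentrate their neurons near the current estimate.

## Appendix A. The White-Noise Error for Integrable Spectra

Let $J_T=\log\det(1+u\int_0^T\Pi_t\,\mathrm dt)$. Differentiation gives $J_T=u\int_0^Tg_t(u)\,\mathrm dt$, and $g_t(u)$ decreases in $t$ by stationarity. So (3) is equivalent to $J_T/T\to J(u)$.

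The determinant equals the Fredholm determinant of the kernel $uK(t-r)$ on $L^2[0,T]$. For smooth, compactly supported $S\ge0$, the convergence $J_T/T\to J(u)$ is the continuous Szegő theorem [24].

If $S\le S'$, monotonicity and concavity of $\log\det$ give
$$0\le J_T[S']-J_T[S]\le uT\int(S'-S)\frac{\mathrm d\omega}{2\pi}.$$
Comparing two spectra with their maximum shows that $J_T/T$ is Lipschitz in $S\in L^1$, uniformly in $T$. The same holds for $J(u)$. The convergence therefore extends to every integrable spectrum.

## Appendix B. Continuity in the Tuning Width

Write $\epsilon(\lambda,v)$ for the equilibrium MMSE with spike rate $\lambda$ and noise variance $v$. Given the spike times, the posterior mean of $x(T)$ is a sum $\sum b_i\theta_i$. The observation noise contributes $v\sum b_i^2$ to its error, so $v\sum b_i^2\le s_T$.

Let $0<p\le1$. Using the same weights at noise variance $v/p$ gives
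$$\epsilon(\lambda,v)\le\epsilon(\lambda,v/p)\le\epsilon(\lambda,v)/p .$$

Next, keep each spike independently with probability $p$, and give the retained spikes the weights $b_i/p$. This estimator has error $s_T+(p^{-1}-1)(\sigma^2+v)\sum b_i^2$. It uses the times of the deleted spikes, but these are independent of the stimulus and of the retained spikes. So it cannot beat the MMSE at rate $p\lambda$, and
$$\epsilon(\lambda,v)\le\epsilon(p\lambda,v)\le\big[1+(p^{-1}-1)(1+\sigma^2/v)\big]\,\epsilon(\lambda,v).$$

These two estimates show that $\epsilon(\lambda,v)$ is jointly continuous on $(0,\infty)^2$. In particular, $\alpha\mapsto\epsilon(c\alpha,\alpha^2)$ is continuous.
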